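# The price of synchronization in multicrew road restoration on trees with proportional repair times

Claude

*Autonomous unpublished manuscript*

**Abstract**

Crews that restore a road network must wait at damaged nodes that other crews have not yet repaired. This paper asks how much this waiting can cost in the heterogeneous multicrew scheduling and routing problem (MCSRP). The benchmark charges a plan only for the workload of each crew and the critical path to each node. The price of synchronization is the worst ratio between the optimal weighted accessibility time and this benchmark. We consider tree networks and $m$ crews that share the same travel times, can repair every node, and have arbitrary repair speeds. In this setting, we prove that the price of synchronization is
$$\Theta\!\left(\frac{(\log\log m)^{3/2}}{(\log\log\log m)^{1/2}}\right).$$
Thus, no constant bounds it, but it does not depend on the size of the network or on the ratios between speeds. The upper bound holds for all demand nodes simultaneously and gives a randomized polynomial-time approximation algorithm with the same ratio. Both bounds follow from a game in which a slow pursuer tries to meet an increasing sequence.

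**Keywords:** Road restoration; heterogeneous crews; synchronization; worst-case analysis; approximation algorithms.

## 1 Introduction

A flood or a landslide can block the same valley road in several places. The crews sent to reopen it then depend on one another, because no crew can reach a blockage until those before it have been cleared. Moreno et al. (2020) modeled this situation as the heterogeneous multicrew scheduling and routing problem (MCSRP). They identified the synchronization of the crews as a main source of difficulty and showed on an example that ignoring it delays the restoration. We ask how large the unavoidable delay can be.

Two quantities can be computed for any plan without coordinating the crews. The first is the time a crew needs for its own route if it never waits. The second is the time needed to open the path to a node if no crew is ever busy elsewhere. Any time beyond the larger of the two is caused by the interaction between crews. We call the worst-case factor lost in this way the *price of synchronization*.

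We study tree networks with *proportional crews*: all crews have the same travel times and can repair every node, and a repair time is an amount of work divided by the speed of the crew. For $m$ crews, let
$$\gamma(m)=\frac{(\log\log m)^{3/2}}{(\log\log\log m)^{1/2}},$$
with $\gamma(m)=1$ for $m<2^{16}$. In this setting, the paper makes three contributions: (1) we show that every plan can be replaced by a synchronized solution in which no demand node loses more than a factor $O(\gamma(m))$; (2) we derive a randomized $O(\gamma(m))$-approximation algorithm; (3) we construct instances on which a factor $\Omega(\gamma(m))$ is unavoidable. The results are asymptotic, and the constants are large.

One observation drives both bounds. Suppose that the restoration times of many nodes agree with a function that varies slowly along the roads. Then no crew has time to travel between two of these nodes, so each needs its own crew. A timetable that uses few crews must therefore be hard to predict as one moves away from the depot. It must be so at about $\log\log m$ scales of distance at once, and $\gamma(m)$ is the slowdown needed to achieve this.

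Section 2 discusses related work, and Section 3 defines the problem and states the main theorem. Section 4 formulates a linear relaxation, which Section 5 converts into synchronized solutions. Section 6 presents the worst-case instances, and Section 7 concludes.

## 2 Background literature

Work on road restoration has concentrated on formulations and computational methods. Maya-Duque et al. (2016) minimized the weighted accessibility time with one crew, and Moreno et al. (2020) extended the problem to heterogeneous crews and proved it NP-hard. Ajam et al. (2022) minimized latency with several teams. The closest worst-case result is due to Akbari and Salman (2017). For $m$ identical crews and the makespan objective, they bounded the gap of a relaxation without synchronization by a factor $m$.

Without travel times, our problem becomes machine scheduling under precedence constraints. For identical machines, Graham (1966) showed that the makespan is within a factor 2 of the workload and critical-path bounds. For machines with different speeds, Chudak and Shmoys (1999) obtained the ratio $O(\log m)$, which Li (2017) improved to $O(\log m/\log\log m)$. Chekuri and Bender (2001) obtained a constant makespan ratio for chains, and Kumar et al. (2009) obtained polylogarithmic ratios for unrelated machines and forests. In packet routing, the analogous bounds are tight up to a constant for paths (Leighton et al., 1994) but not for multicast trees (Haeupler et al., 2021). In these models the servers do not move, so the results do not apply to crews. Table 1 compares the closest guarantees.

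Table 1: Guarantees for related problems with $m$ machines or crews.

| Reference | Processing times | Travel | Structure | Factor |
|---|---|---|---|---|
| Graham (1966) | Identical | No | Any precedences | 2 |
| Chekuri and Bender (2001) | Proportional | No | Chains | $O(1)$ |
| Li (2017) | Proportional | No | Any precedences | $O(\log m/\log\log m)$ |
| Akbari and Salman (2017) | Identical | Yes | Any network | $m$ |
| This paper | Proportional | Yes | Tree network | $\Theta(\gamma(m))$ |

We borrow speed classes and filtering from Chudak and Shmoys (1999), random delays from Leighton et al. (1994), and doubling horizons from Blum et al. (1994). Our start times are inspired by the unpredictable paths of Benjamini et al. (1998), and especially by the multiscale random drift of Häggström and Mossel (1998), whose bounds Hoffman (1998) proved optimal. Those papers bound the success of a single guess after the worst history. We need a pursuer that keeps moving, with success averaged over histories, and this leads to a different threshold. Forecasting at randomly placed scales, which appears in our lower bound, was used for another purpose by Drucker (2013).

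## 3 Problem description

The network is a tree rooted at the depot $0$. We write $u\preceq v$ if $u\ne0$ lies on the path from $0$ to $v$, including $v$. Every crew takes time $\tau_v\ge0$ to cross the arc between $v$ and its parent. A damaged node $v$ requires work $p_v>0$, and $p_v=0$ at other nodes. The crews start at the depot and have speeds $s_1\ge\dots\ge s_m>0$. Crew $k$ repairs $v$ in time $p_v/s_k$.

Each damaged node is repaired by one crew without interruption. No crew can cross it before its restoration time $Z_v^{\mathtt r}$. We allow crews to idle and make detours, since removing these delays no repair. A demand node $i$ has demand $d_i>0$. Its accessibility time $Z_i^{\mathtt d}$ is the largest $Z_v^{\mathtt r}$ over damaged $v\preceq i$, or zero if there is none. Let OPT be the minimum of $\sum_i d_iZ_i^{\mathtt d}$.

Relief paths in a tree are unique, so the distance limits of the MCSRP affect only feasibility and are omitted. We assume that every leaf is a demand node and that some node is damaged.

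A *plan* assigns each damaged node $v$ to a crew $k(v)$ and orders the nodes of each crew. It defines three quantities:

- The *route time* $R_v$ is the time at which $k(v)$ finishes $v$ if it may cross damaged nodes without waiting.
- The *critical-path time* $A_v$ is the travel time from $0$ to $v$ plus the repair times $p_u/s_{k(u)}$ of all damaged $u\preceq v$.
- The *nominal time* $N_v$ is the maximum of $R_u$ and $A_u$ over damaged $u\preceq v$, or zero if there is none.

Let NOM be the minimum of $\sum_i d_iN_i$ over all plans. The plan followed by a feasible solution satisfies $R_v,A_v\le Z_v^{\mathtt r}$, so $\mathrm{NOM}\le\mathrm{OPT}$. The *price of synchronization* is the supremum of $\mathrm{OPT}/\mathrm{NOM}$ over instances with $m$ crews.

For example, take two crews of unit speed, zero travel times, and a damaged node with three damaged children, all of unit work. Let one unit of demand lie behind each child. A plan with two nodes per crew gives every child nominal time 2. In a synchronized solution, the best times are 2, 2 and 3. The critical-path term is needed for a meaningful benchmark: route times alone underestimate by a factor $m$ the time to clear $m$ consecutive nodes on one road.

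**Theorem 1.** *For tree networks with $m$ proportional crews, the price of synchronization is $\Theta(\gamma(m))$. More precisely:*

*(a) For every plan there is a feasible solution, possibly with a different assignment, such that $Z_i^{\mathtt d}\le O(\gamma(m))\,N_i$ for every demand node $i$.*

*(b) A solution of cost $O(\gamma(m))\,\mathrm{NOM}$ can be computed in expected polynomial time.*

*(c) For every $m$ there is an instance with $\mathrm{OPT}\ge\Omega(\gamma(m))\,\mathrm{NOM}$.*

## 4 Mathematical formulation of a relaxation

This section describes which nodes can be nominally restored within a horizon $T>0$. The notation is as follows.

**Sets and parameters**

- $L=\lfloor\log_2m\rfloor+1$ is the number of classes, indexed by $j=0,\dots,L-1$.
- $b_j=s_{2^j}$ is the speed of class $j$.
- The *crews of class $j$* are those with $2^{j-1}<k\le2^j$. There are at least $2^{j-1}$ of them, and each has speed at least $b_j$.

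**Decision variables** (for $v\neq0$)

- $X_{vj}\ge0$ is the fraction of node $v$ given to class $j$, and $W_v=\sum_jX_{vj}$.
- $Y_{vj}\ge0$ is the use of the arc above $v$ by classes $0,\dots,j$.

Constraints (1) and (2) link each node to its ancestors. Constraints (3) and (4) limit travel and repair work, and constraints (5) limit critical paths.

$$W_v\le W_u\le1,\qquad\forall\,u\preceq v,\tag{1}$$
$$\sum_{i\le j}X_{vi}\le Y_{uj},\qquad\forall\,u\preceq v,\ \forall\,j,\tag{2}$$
$$\sum_v\tau_vY_{vj}\le2^{j+1}T,\qquad\forall\,j,\tag{3}$$
$$\sum_v(p_v/b_j)X_{vj}\le2^jT,\qquad\forall\,j,\tag{4}$$
$$\sum_{u\preceq v}\sum_j(\tau_u+p_u/b_j)X_{uj}\le T,\qquad\forall\,v.\tag{5}$$

**Proposition 1.** *For every plan, system (1)–(5) has a solution with $W_v=1$ for all damaged $v$ such that $N_v\le T$.*

*Proof.* Let $D$ be the set of these nodes. It contains all their damaged ancestors. Give $v\in D$ entirely to class $j=\lfloor\log_2k(v)\rfloor$, for which $b_j\ge s_{k(v)}$. Give each undamaged ancestor of a node of $D$ to the class of one such descendant. Set $Y_{uj}=1$ if some $v\succeq u$ in $D$ has class at most $j$, and set all other variables to zero.

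Constraints (1) and (2) are immediate. At most $2^j$ crews contribute to class $j$, and each finishes its nodes of $D$ within route time $T$. This gives (3) and (4). Finally, $A_v\le T$ on $D$ gives (5). □

We next round a solution so that faster classes work nearer to the depot. We use the rounding theorem of Lenstra et al. (1990). Suppose that a fractional assignment of jobs to machines uses only pairs with processing time at most $t$. Then an integral assignment within its support, exceeding each machine's fractional load by at most $t$, can be found in polynomial time.

**Proposition 2.** *Given a solution of (1)–(5), let $U=\{v:W_v\ge1/2\}$. One can compute in polynomial time classes $c(v)$ for $v\in U$, nondecreasing away from the depot, with the following property. If $w_v=\tau_v+p_v/b_{c(v)}$ and $S_j=\{v\in U:c(v)\le j\}$, then*
$$\sum_{u\preceq v}w_u\le10T\quad\forall\,v\in U,\qquad\qquad\sum_{v\in S_j}w_v\le40\cdot2^jT\quad\forall\,j.$$

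*Proof.* By (1), $U\cup\{0\}$ is a subtree. For $v\in U$, let $\kappa(v)$ be the least $j$ such that $\sum_{i\le j}X_{v'i}\ge1/4$ for some $v'\succeq v$ in $U$. This index is nondecreasing away from the depot. By (2) and (3),
$$\sum_{v:\kappa(v)\le j}\tau_v\le8\cdot2^jT.\tag{6}$$
Moreover, $\sum_{j\ge\kappa(v)}X_{vj}\ge1/4$. Normalizing these fractions gives amounts of work $z_{vj}\ge0$, supported on $j\ge\kappa(v)$, such that
$$\sum_jz_{vj}=p_v,\qquad\sum_v\frac{z_{vj}}{b_j}\le4\cdot2^jT,\qquad\sum_{u\preceq v}\sum_j\frac{z_{uj}}{b_j}\le4T.\tag{7}$$

Among all such $z$, maximize $\sum_{v,j}j\,|\{u:u\preceq v\}|\,z_{vj}$, which is a linear program. Suppose that $u\prec v$, $z_{uj}>0$ and $z_{vi}>0$ with $i<j$. Move a small amount of the work of $u$ from $j$ to $i$, and the same amount of the work of $v$ from $i$ to $j$. This is allowed because $i\ge\kappa(v)\ge\kappa(u)$. It preserves (7) and increases the objective, a contradiction. Hence every class used at $u$ is at most every class used at $v$.

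For damaged $v$, let $t_v=\sum_jz_{vj}/b_j\le4T$. By Markov's inequality, the classes with $p_v/b_j\le2t_v$ carry at least half of its work. Keep only these classes, normalize, and apply the rounding theorem. The resulting classes are nondecreasing away from the depot. Class $j$ has repair load at most $8\cdot2^jT+8T\le16\cdot2^jT$, and each path from the depot has repair time at most $8T$.

For undamaged $v$, let $c(v)$ be the larger of $\kappa(v)$ and the class of its parent, taking class 0 for the depot. This preserves monotonicity and $c\ge\kappa$. By (5), the travel time to any node of $U$ is at most $2T$, which gives the first bound. Adding (6) to the repair loads of classes $0,\dots,j$ gives the second. □

## 5 Construction of synchronized solutions

We now restore the set $U$ of Proposition 2 in time $O(\gamma(m)T)$. We divide the tree into sectors, give each sector a timetable of trips, start the timetables at random times, and distribute the trips among the crews.

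Let $H$ be the least power of two with $H\ge\max\{L,H_0\}$, where $H_0$ is a sufficiently large absolute constant. Implicit constants in Sections 5.1–5.4 do not depend on $H_0$. Define
$$n=\log_2(16H),\qquad g=\frac{384\,n^{3/2}}{\sqrt{\ln n}},\qquad\varepsilon=H^{-12},\qquad P=H^{15}.$$
Then $g=O(\gamma(m))$. Choose the time unit so that $40T=H$.

Write $w(B)=\sum_{v\in B}w_v$ and $\mu_j(B)=w(B\cap S_j)$. In this section, lengths and the distance $\operatorname{dist}$ are measured by giving the arc above $v$ length $w_v$. Thus every node of $U$ is within distance $H$ of the depot, and $\mu_j(U)\le2^jH$. Let $U_v=\{v'\in U:v'\succeq v\}$.

### 5.1 Sectors

A *sector* $\Pi$ is a union of disjoint subtrees $U_v$, together with an integer *scale* $x\ge1$ and a *connector*. The connector is a walk outside $\Pi$, of length at most $x/4$, that visits the parents of the roots of these subtrees. Its first node $o$ is the *base*. The root sector $\Pi_0$ is $U$, with scale $H$ and the depot as its connector.

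The *core* $C(\Pi)$ consists of the nodes $v\in\Pi$ of either of two types:

1. $\mu_{c(v)}(\Pi)\le P$;
2. $\mu_j(U_v)>\varepsilon\mu_j(\Pi)$ for some $j$.

The core contains every ancestor in $\Pi$ of its nodes. The *tour* of $\Pi$ follows the connector and makes depth-first excursions through the core. Its length is at most $x/4+2w(C(\Pi))$.

The rest of $\Pi$ consists of subtrees hanging from nodes of the tour. List them by the first visit to these nodes, and group them into *children* of $\Pi$ as follows.

1. Open a child $\Pi'$ with the first remaining subtree. Its base $o'$ is the node from which this subtree hangs, and its scale is $x'=1+\lfloor\operatorname{dist}(o,o')\rfloor$.
2. Add the following subtrees as long as they are reached within length $x'/4$ along the tour. Stop earlier as soon as $\mu_j(\Pi')>\varepsilon\mu_j(\Pi)$ for some $j$.
3. Take the portion of the tour just used as the connector of $\Pi'$. It lies within distance $2x'$ of $o$.

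Apply the same construction to every child.

**Proposition 3.** *The sectors have the following properties.*

*(i) Every child satisfies $\mu_j(\Pi')\le2\varepsilon\mu_j(\Pi)$ for all $j$. The cores partition $U$, and each node lies in at most $H$ sectors.*

*(ii) Each scale is at most $3H$, and the scales along any chain $\Pi_0,\Pi_1,\dots,\Pi_k$ of successive children sum to at most $6H$.*

*(iii) Each core has weight at most $2P$.*

*(iv) If a child of $\Pi$ meets $S_j$, then $\mu_j(\Pi)>P$. The scales of the proper descendants of $\Pi$ that meet $S_j$ sum to at most $28\mu_j(\Pi)$.*

*Proof.* (i) Each hanging subtree has $\mu_j$ at most $\varepsilon\mu_j(\Pi)$, so the stopping rule gives the first claim. In particular, the weight at least halves in each generation. Since $w(U)\le2^{L-1}H$ and a sector of weight at most $P$ is its own core, a chain has at most $L\le H$ sectors.

(ii) The first claim holds because all distances are at most $2H$. Choose $v\in\Pi_k$, and let $u_i$ be the parent of the root of the subtree of $\Pi_i$ containing $v$. These nodes occur in order on the path to $v$, and $\operatorname{dist}(o_i,u_i)\le x_i/4$. Hence
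$$x_{i+1}\le1+x_i/4+\operatorname{dist}(u_i,u_{i+1})+x_{i+1}/4.$$
Summing gives $\sum_ix_i-H\le k+H+\frac12\sum_ix_i$, and $k<H$.

(iii) Nodes of type 1 have total weight at most $P$. For each $j$, the deepest nodes satisfying the condition of type 2 have disjoint subtrees, so there are at most $1/\varepsilon$ of them. Nodes of type 2 therefore have total weight at most $LH/\varepsilon\le P/H$.

(iv) A node of $S_j$ outside the core is not of type 1, so $\mu_j(\Pi)>P$. All nodes of type 1 then lie in $S_j$, and $w(C(\Pi))\le\mu_j(C(\Pi))+P/H$.

At most $L/\varepsilon$ children are stopped by their weight. Every other child, except the last, is followed by one that opens more than $x'/4$ further along the tour. The scales of the children therefore sum to at most
$$x+8w(C(\Pi))+3H(L/\varepsilon+1)\le8\mu_j(C(\Pi))+20\mu_j(\Pi)/H.$$
Sum this bound over those sectors, among $\Pi$ and its descendants, that have a child meeting $S_j$, and apply (i). □

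### 5.2 The timetable of a sector

Suppose that the connector of $\Pi$ is passable. Let $C_y=\{v\in C(\Pi):\operatorname{dist}(o,v)\le y\}$. This set contains every ancestor in $\Pi$ of its nodes, because $o\notin\Pi$. We restore the sets $C_y$ for the radii $y=x,2x,4x,\dots$, skipping any radius that adds no node. At most $n$ radii are used, all at most $4H$.

For a radius $y$, let $j_0$ be the least class of a node added at this radius. For $j\ge j_0$, set $\zeta_j=y+\mu_j(C_y)$. Divide these classes into maximal intervals, called *runs*, on which $\lfloor\log_2\zeta_j\rfloor$ is constant. By Proposition 3(iii), there are $O(n)$ runs. They are executed in increasing order, and each receives $3y$ time units.

For a run $[j,j']$, follow the connector with depth-first excursions through $C_y\cap S_{j'}$. Group the visits of this walk according to the integer part of the length walked divided by $y$. Each group defines a *trip of class $j$*: go from $o$ to the first node of the group, follow the walk to its last node, and return to $o$. All trips of the run occupy the same time interval, of *duration* $3y$.

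**Proposition 4.** *Suppose that the connector is passable and that each trip is performed by a crew of its class. Then the timetable restores all core nodes within distance $r$ of the base in time $O(n)(x+r)$. The trips of class $j$ have total duration at most $12x+60n\mu_j(C(\Pi))$, and there are none if $\Pi\cap S_j=\emptyset$.*

*Proof.* A trip has length at most $3y$ and uses only nodes of its walk. During the run $[j,j']$, every unrepaired node $v$ on this walk has $c(v)\ge j$. The first crew to reach $v$ repairs it, and any other waits. Either takes at most $p_v/b_j\le p_v/b_{c(v)}$ time, which is included in $w_v$. Hence each trip ends on time. The time bound follows because the radii double.

The run has at most $5/4+2\mu_{j'}(C_y)/y\le2\zeta_{j'}/y\le4\zeta_j/y$ trips, of total duration at most $12\zeta_j$. For $y=x$, we have $\zeta_j\le x+\mu_j(C(\Pi))$. For $y>x$, some node of $C_y\cap S_j$ is farther than $y/2$ from $o$. Its path inside $\Pi$ has weight at least $y/2-x/4\ge y/4$, so $\zeta_j\le5\mu_j(C(\Pi))$. Summing over the radii gives the bound. Finally, a run starts at class $j$ only if $C_y$ meets $S_j$. □

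The root sector has the single radius $H$. Each of its runs has at most $4\zeta_j/H\le8\cdot2^j$ trips, which the crews of class $j$ perform in at most 16 rounds. We restore the root core in this way, in time $O(nH)$, and reset the clock to zero. From now on, only trips of the other sectors are considered.

Let $\Lambda_j(\Pi')$ be the total duration of the trips of class $j$ in $\Pi'$ and its descendants. By Propositions 3 and 4, the children $\Pi'$ of any sector $\Pi$ satisfy
$$\sum_{\Pi'}\Lambda_j(\Pi')\le400n\,\mu_j(\Pi),\qquad\Lambda_j(\Pi')\le O(n)\,\varepsilon\mu_j(\Pi).\tag{8}$$
For the second bound, note that $\Lambda_j(\Pi')\le12x'+400n\mu_j(\Pi')$, and that $x'\le3H\le\varepsilon P<\varepsilon\mu_j(\Pi)$ whenever $\Pi'$ meets $S_j$.

### 5.3 Start times

Let $\sigma=(n\ln n)^{-1/2}$. Take independent random variables $\Phi(0)$, uniform on $[0,g2^n]$, and $\xi_{r,a}$, uniform on $[-1,1]$, for $0\le r<n$ and $0\le a<2^{n-r}$. For $0\le s<2^n$, define
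$$B(s)=\sigma\sum_{r=0}^{n-1}\xi_{r,\lfloor s/2^r\rfloor},\qquad\Phi(s+1)=\Phi(s)+g\,\bigl(3+\arctan B(s)\bigr).\tag{9}$$
Every increment of $\Phi$ lies in $[g,5g]$.

A *pursuer* is a sequence $f$ with $f(0)$ deterministic and $|f(s+1)-f(s)|\le1$. The value $f(s+1)$ must be determined by $\Phi(0)$ and the variables $\xi_{r,a}$ with $a2^r<s$. The following property is proved in Appendix A.

**Proposition 5.** *For every pursuer $f$, every integer $0\le\nu\le2^n$ and every fixed interval $I$,*
$$\Pr[\Phi(\nu)-f(\nu)\in I]\le\frac{2n^{1/4}(|I|+8)}{g2^n}.$$

We run this process along every chain of sectors. Set $\nu(\Pi_0)=0$, and $\nu(\Pi')=\nu(\Pi)+x+x'$ for a child $\Pi'$ of $\Pi$. By Proposition 3(ii), $\nu\le12H\le2^n$. Each child $\Pi'$ draws its own independent variables $\xi_{r,a}$ with $\nu(\Pi)\le a2^r<\nu(\Pi')$. Each child of the root also draws its own $\Phi(0)$.

The *history* of a sector consists of the variables drawn by it and its ancestors. For $\Pi\ne\Pi_0$, it determines $\Phi(\nu(\Pi))$. The timetable of $\Pi$ starts at an integer time $\operatorname{st}(\Pi)$, determined by the history and within 1 of $\Phi(\nu(\Pi))$. This tolerance allows finite-precision computation.

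For a child of $\Pi\ne\Pi_0$, we have $\operatorname{st}(\Pi')-\operatorname{st}(\Pi)\ge g(x+x')-2\ge x'$. For a child of the root, $\operatorname{st}(\Pi')\ge x'$. Since $g/n$ is large, Proposition 4 has two consequences:

- If the timetable of $\Pi$ is respected, then the connector of $\Pi'$ and the path between the two bases are passable from time $\operatorname{st}(\Pi')-x'$ onward.
- All trips end by time $\bar t=\lceil7g2^n\rceil$, and $n(\bar t+1)\le H^2$.

### 5.4 Assignment of the trips to the crews

**Proposition 6.** *With probability at least $1/2$, for every $j$ the trips of class $j$ can be performed on time by the crews of class $j$.*

*Proof.* Fix $j$. In the tree of sectors, give the link above a sector a length equal to its scale, and let $D$ be the resulting distance. A trip $\alpha$ has a sector $\Pi_\alpha$ and a time interval $[t_\alpha^-,t_\alpha^+)$ with integer endpoints. Say that $\alpha$ precedes $\beta$ if
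$$t_\beta^-\ge t_\alpha^++D(\Pi_\alpha,\Pi_\beta).$$
This is a strict partial order.

*Chains of trips.* One crew can perform any chain of this order. Between two trips, it moves up through the bases to the common ancestor sector and then moves down as late as possible. It reaches its first trip from the depot in the same way. The travel time of each link is at most its length. Start times increase by at least that length, so the crew enters the link above $\Pi'$ no earlier than $\operatorname{st}(\Pi')-x'$. By induction over time, the link is then passable.

By Dilworth's (1950) theorem, the least number of chains covering a finite partial order equals the size of its largest antichain. It remains to show that antichains have at most $2^{j-1}$ trips.

*Antichains.* For an integer $t\in[0,\bar t]$, let $a_\Pi(t)$ count the trips of class $j$ in $\Pi$ whose interval contains $t$, with $a_{\Pi_0}=0$. Define
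$$F_\Pi(t)=a_\Pi(t)+\sum_{\Pi'}\ \max_{|t'-t|\le x'}F_{\Pi'}(t'),$$
where $\Pi'$ ranges over the children and $t'$ over the integers in $[0,\bar t]$. Given a nonempty antichain $\mathcal A$, let
$$\phi(\Pi)=\min\Bigl\{\bar t,\ \min_{\alpha\in\mathcal A}\bigl(t_\alpha^+-1+D(\Pi_\alpha,\Pi)\bigr)\Bigr\}.$$
This function changes by at most $x'$ across the link above $\Pi'$. Incomparability gives $t_\beta^-\le\phi(\Pi_\beta)<t_\beta^+$ for all $\beta\in\mathcal A$. Therefore $|\mathcal A|\le\max_tF_{\Pi_0}(t)$.

*Averaging.* Define recursively
$$M_{\Pi'}(t)=\max_{|t'-t|\le x'}\tilde F_{\Pi'}(t'),\qquad\tilde F_\Pi(t)=a_\Pi(t)+\sum_{\Pi'}\mathbb E_\Pi M_{\Pi'}(t),$$
where $\mathbb E_\Pi$ conditions on the history of $\Pi$. Induction from the leaves gives
$$\max_tF_{\Pi_0}(t)\le\max_t\tilde F_{\Pi_0}(t)+\sum_\Pi\max_t\Bigl|\sum_{\Pi'}\bigl(M_{\Pi'}(t)-\mathbb E_\Pi M_{\Pi'}(t)\bigr)\Bigr|.\tag{10}$$

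Given the history of $\Pi$, the variables $M_{\Pi'}(t)$ of its children are independent and lie in $[0,\Lambda_j(\Pi')]$. By (8), their sum has standard deviation $O(n)\sqrt\varepsilon\,\mu_j(\Pi)$. Also, $\sum_\Pi\mu_j(\Pi)\le2^jH^2$ by Proposition 3(i). Bounding each maximum by the sum over $t$, the last term of (10) has expectation at most
$$(\bar t+1)\,O(n)\sqrt\varepsilon\,2^jH^2=O(2^j/H^2).$$
By Markov's inequality, this term is at most $2^{j-2}$ for all $L\le H$ classes with probability at least $1/2$.

*Pursuit.* It remains to bound the deterministic number $\tilde F_{\Pi_0}(t)$. Set $t_{\Pi_0}=t$, and let $t_{\Pi'}$ be the least maximizer in $M_{\Pi'}(t_\Pi)$. Then $t_\Pi$ depends only on the history of $\Pi$, and
$$\tilde F_{\Pi_0}(t)=\sum_\Pi\mathbb E\,a_\Pi(t_\Pi).$$

Consider a chain $\Pi_0,\dots,\Pi_k$ and a trip of $\Pi_k$ of duration $3y$, where $y\ge x_k$. If its interval contains $t_{\Pi_k}$, then $\Phi(\nu(\Pi_k))-t_{\Pi_{k-1}}$ lies in a fixed interval of length at most $3y+2x_k+2\le7y$.

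Moreover, $t_{\Pi_{k-1}}$ is the position of a pursuer at time $\nu(\Pi_k)$. This pursuer starts at $t$. For $1\le i<k$, it spreads the move $t_{\Pi_i}-t_{\Pi_{i-1}}$ evenly over the $x_i$ steps that begin at time $\nu(\Pi_i)$, when the history of $\Pi_i$ is known.

By Proposition 5, the trip is counted with probability at most $10n^{1/4}\cdot3y/(g2^n)$. Summing with (8),
$$\tilde F_{\Pi_0}(t)\le\frac{10n^{1/4}\cdot400n\cdot2^jH}{16gH}=\frac{250\,n^{5/4}}{g}\,2^j\le2^{j-2},$$
because $H_0$ is large. Hence the right-hand side of (10) is at most $2^{j-1}$. □

### 5.5 Accessibility times

*Proof of Theorem 1(a) and (b).* Given any solution of (1)–(5), the construction restores $U$ and returns the crews to the depot in $O(gH)$ rescaled time units. This is $O(\gamma(m)T)$ in the original units. There are polynomially many sectors and trips, and minimum chain covers can be found by bipartite matching. Redrawing the start times until Proposition 6 succeeds therefore takes expected polynomial time.

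Let $T_0$ be the least value of $p_v/s_1$ over damaged nodes, and let $T_l=2^lT_0$. Run the construction for $T_0,T_1,\dots$ in succession, omitting repairs already made. Phase $l$ ends by time $O(\gamma(m)T_l)$.

For (a), use the solutions of Proposition 1. A damaged node has $N_v\ge T_0$ and is restored by the end of the first phase with $T_l\ge N_v$. This phase has $T_l\le2N_v$.

For (b), let $d'_v$ be the total demand whose relief path has $v$ as its last damaged node. In phase $l$, minimize $\sum_vd'_v(1-W_v)$ subject to (1)–(5), and call the minimum $\eta_l$. The demand still inaccessible after this phase is at most $2\eta_l$.

Applying Proposition 1 to a depth-first plan for crew 1 gives $\eta_l=0$ once $T_l\ge\sum_v(2\tau_v+p_v/s_1)$. Thus there are polynomially many phases. Applying it to a plan attaining NOM gives $\eta_l\le\sum_{v:N_v>T_l}d'_v$. The cost is therefore at most
$$O(\gamma(m))\Bigl(T_0\sum_vd'_v+\sum_lT_{l+1}\eta_l\Bigr)\le O(\gamma(m))\sum_vd'_vN_v=O(\gamma(m))\,\mathrm{NOM}.\qquad\square$$

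**Insight 1.** *On a tree with proportional crews, synchronization need not cost any individual demand node more than a factor $O(\gamma(m))$. The guarantee thus covers the worst-case accessibility time as well as the weighted sum.*

## 6 Worst-case instances

The auxiliary notation of this section is independent of Section 5. Let $h=2^n$. The depot has $h$ children, each the root of a complete binary tree with levels $0,\dots,h$. All travel times are 1. Each of the $h2^j$ nodes of level $j$ is damaged and has work $h^{-2j}$. A demand node of unit demand is attached to each node of level $h$. For $j=0,\dots,h$, there are $2^j$ crews of speed $h^{-2j}$.

Give each crew of speed $h^{-2j}$ a block of $h$ consecutive nodes of level $j$, in left-to-right order. It needs at most $(h+1)+4h$ units of travel and $h$ units of repair. Critical-path times are at most $2(h+1)$. Hence every nominal time of this plan is at most $7h$.

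Define
$$\theta=\sqrt{\frac{2\ln n}{n}},\qquad\beta=\frac1{720\,\theta^2},\qquad\bar g=\frac{\theta\beta n}{320}=\Theta\!\left(\frac{n^{3/2}}{\sqrt{\ln n}}\right).$$

**Proposition 7.** *For all sufficiently large $n$, every feasible solution of this instance has average accessibility time greater than $\bar gh/2$.*

*Proof.* Suppose otherwise, with $n$ large enough that $\theta\le1/2$, $\beta\ge1$ and $\bar g<h$. Along a path from level 0 to level $h$, write the restoration times as $t_0\le\dots\le t_h$. Call the path *timely* if $t_h\le\bar gh$. At least half of the paths are timely. We construct slowly varying functions on the tree and count their agreements with the restoration times in two ways.

*Forecasts.* Fix a level $J\in\{0,\dots,h-1\}$ with binary digits $e_0,\dots,e_{n-1}$. Let $a_r=2^r\lfloor J/2^r\rfloor$ for $0\le r\le n$. When $e_r=1$, define
$$q_r=\frac{t_{a_r}-t_{a_{r+1}}}{2^r},\qquad\hat t_r=t_{a_r}+q_r(J-a_r).$$
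Thus $\hat t_r$ forecasts $t_J$ by linear extrapolation, using the path only down to level $a_r$.

Call $r\in\{1,\dots,n-1\}$ *active* if $e_r=e_{r-1}=1$. For active $r$, define the increasing bijection
$$\chi_r(u)=u+\max\Bigl\{-2^{r-2},\ \min\Bigl\{2^{r-2},\ \frac{u-\hat t_r}{8\beta}\Bigr\}\Bigr\}.$$

For $z\in\mathbb R$, define a function $f$ on the tree down to level $J$. It equals $z$ at the depot and is constant along each path, with the following exceptions. For each active $r$, it changes linearly from its value $u$ at level $a_r$ to $\chi_r^{-1}(u)$ at level $a_{r-1}=a_r+2^{r-1}$. The value at a node depends only on the path to that node, and $f$ changes by at most $1/2$ across each arc. A timely path is a *hit* if its node $v$ of level $J$ satisfies $|f(v)-t_J|<1/2$.

*There are few hits.* Consider distinct nodes of level $J$ on two hits, at travel distance $\delta\ge2$. Their restoration times differ by less than $\delta/2+1\le\delta$, so different crews repair them. A crew slower than $h^{-2J}$ needs at least $h^2>\bar gh$ time for such a repair, and fewer than $2^{J+1}$ crews remain. Hence hits make up at most a fraction $2^{J+1}/(h2^J)=2/h$ of all paths.

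For a given path, let $\lambda(J)$ be the measure of the set of $z$ for which it is a hit. All such $z$ lie in $[-h,\bar gh+h]$. Integrating over $z$ shows that, for each $J$,
$$\text{the average of }\lambda(J)\text{ over all paths is at most }2(\bar g+2).\tag{11}$$

*Accurate forecasts give many hits.* Fix a timely path. Call an active $r$ *good* if $|t_J-\hat t_r|\le\beta2^r$. The set of successful $z$ is the image of $(t_J-\frac12,t_J+\frac12)$ under the maps $\chi_r$, applied in increasing order of $r$. Each map has slope at least 1, and has slope $1+1/(8\beta)$ within distance $2\beta2^r$ of $\hat t_r$.

Before $\chi_r$ is applied, the image lies within $\frac12+\sum_{1\le s<r}2^{s-2}\le2^r$ of $t_J$. A good index therefore multiplies its length by $1+1/(8\beta)$. If $\Gamma(J)$ is the number of good indices, then
$$\ln\lambda(J)\ge\Gamma(J)/(9\beta).\tag{12}$$

*Many forecasts are accurate.* Let $\rho_r=(t_{a_r+2^r}-t_{a_r})/2^r\ge0$ be the average slope on $[a_r,a_r+2^r]$, so that $\rho_n\le\bar g$. The two halves of $[a_{r+1},a_{r+1}+2^{r+1}]$ have average slopes $\rho_{r+1}\pm\Delta_r$ for some $\Delta_r\ge0$. Thus $|\rho_r-\rho_{r+1}|=\Delta_r$, and also $|q_r-\rho_{r+1}|=\Delta_r$ when $e_r=1$.

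For $s<r$ with $e_s=e_r=1$, it follows that $|q_s-q_r|\le2\sum_{i=s}^r\Delta_i$. Consequently,
$$|t_J-\hat t_r|=\Bigl|\sum_{s<r:\,e_s=1}2^s(q_s-q_r)\Bigr|\le4\sum_{i\le r}2^i\Delta_i.$$
Dividing by $2^r$ and summing shows that at most $8\sum_i\Delta_i/\beta$ active indices fail to be good.

Now draw $J$ from a biased distribution $\pi$. Choose its digits from the most significant one, each time selecting the half with the smaller slope with probability $(1+\theta)/2$. In a tie, treat the left half as the smaller. Then
$$0\le\mathbb E_\pi\rho_0=\rho_n-\theta\,\mathbb E_\pi\sum_i\Delta_i.$$
Each digit equals 1 with conditional probability at least $1/4$. Hence
$$\mathbb E_\pi\Gamma(J)\ge\frac{n-1}{16}-\frac{8\bar g}{\theta\beta}\ge\frac n{40}.$$
By (12), $\mathbb E_\pi\ln\lambda(J)\ge n/(360\beta)=2n\theta^2$. The cost of the bias is
$$\mathbb E_\pi\ln(h\pi(J))=n\Bigl(\tfrac{1+\theta}2\ln(1+\theta)+\tfrac{1-\theta}2\ln(1-\theta)\Bigr)\le n\theta^2.$$
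Jensen's inequality now gives
$$\frac1h\sum_J\lambda(J)=\mathbb E_\pi\frac{\lambda(J)}{h\pi(J)}\ge e^{n\theta^2}=n^2.$$
This holds for every timely path. Comparison with (11) gives $n^2/2\le2(\bar g+2)$, which is false for large $n$. □

*Proof of Theorem 1(c).* Since $\mathrm{OPT}\ge\mathrm{NOM}$, we may assume that $m$ is large. Choose the largest $n$ with $2^{h+1}-1\le m$, so that $n=\log_2\log_2m-O(1)$. Complete the fleet with crews of speed $h^{-2h-2}$. These need at least $h^2$ time for any repair, so the preceding proof is unchanged. Hence $\mathrm{OPT}/\mathrm{NOM}\ge\bar g/14=\Omega(\gamma(m))$. □

**Insight 2.** *No fixed safety factor applied to workloads and critical paths covers the waiting of every fleet, even when the network is a tree and every crew can repair every node.*

## 7 Conclusions

For tree networks with common travel times and proportional repair times, this paper determined the price of synchronization up to a constant factor. The price is unbounded but grows extremely slowly with the number of crews. The upper bound is constructive and applies to each demand node separately.

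Three questions remain open here. First, the lower bound concerns the nominal benchmark and does not exclude a better approximation ratio based on a stronger relaxation. Second, the construction relies on unique paths and does not cover networks with cycles. Third, if the crews' travel times on each arc differ by a bounded factor, treating all crews as the slowest traveler loses at most that factor. The order of the price when travel and repair speeds both vary without bound is not determined.

## A Proof of Proposition 5

Let $R$ be the largest integer $r\ge0$ with $2^{r+2}\le\nu$, or $R=-1$ if there is none. For $0\le r\le R$, choose a block $J_r=\{a2^r,\dots,(a+1)2^r-1\}$ inside $[\nu-2^{r+2},\nu-2^{r+1})$. Call its variable $\xi_{r,a}$ *special*, and condition on all the nonspecial $\xi$ variables.

The blocks are disjoint, so
$$\Phi(\nu)=\Phi(0)+K+\sum_{r=0}^R\Psi_r.$$
Here $K$ is fixed, and $\Psi_r$ is the total increment on $J_r$. Each $\Psi_r$ is a function $\psi_r$ of the special variable of $J_r$ alone, so these increments are independent.

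*Densities.* For $s\in J_r$, let $B^\circ(s)$ be $B(s)$ with the special variable set to zero. Let $\omega_r$ be the average of $1+B^\circ(s)^2$ over $J_r$. By (9),
$$\psi_r'(\xi)=g\sigma\sum_{s\in J_r}\frac1{1+(B^\circ(s)+\sigma\xi)^2}.$$
Thus $|(\ln\psi_r')'|\le\sigma\le1$. The inequality between arithmetic and harmonic means gives $\psi_r'(0)\ge g\sigma2^r/\omega_r$.

The density of $\Psi_r$ at $\psi_r(\xi)$ is $1/(2\psi_r'(\xi))\le e/(2\psi_r'(0))$. Its total variation, including the jumps at both ends, is at most four times this bound. It is therefore at most $6\omega_r/(g\sigma2^r)$.

*Backward induction.* Reveal $\Phi(0),\Psi_R,\dots,\Psi_0$ in this order. Steps of the pursuer indexed by $s\le\min J_r$ do not depend on $\Psi_r,\dots,\Psi_0$. The pursuer moves at most $2^{r+3}$ between the previous revelation and that of $\Psi_r$, and at most 4 after the last revelation.

Let $V_{-1}$ be the indicator of the points within distance 4 of $I$, and define
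$$G_r(z)=\mathbb E\,V_{r-1}(z+\Psi_r),\qquad V_r(z)=\sup_{|\eta|\le2^{r+3}}G_r(z+\eta).$$
The conditional probability that $\Phi(\nu)-f(\nu)\in I$ is at most
$$\mathbb E\,V_R\bigl(\Phi(0)+K-f(0)\bigr)\le\frac1{g2^n}\int V_R.$$

As $G_r$ is a convolution, $\int G_r=\int V_{r-1}$. Its total variation $\operatorname{TV}(G_r)$ is at most $\int V_{r-1}$ times that of the density of $\Psi_r$. Furthermore, $V_r(z)-G_r(z)$ is at most the variation of $G_r$ on $[z-2^{r+3},z+2^{r+3}]$. Integrating, and using $g\sigma=384n/\ln n$, gives
$$\int V_r\le\int G_r+2^{r+4}\operatorname{TV}(G_r)\le\Bigl(1+\frac{\omega_r\ln n}{4n}\Bigr)\int V_{r-1}.$$
Hence
$$\Pr[\Phi(\nu)-f(\nu)\in I]\le\frac{|I|+8}{g2^n}\ \mathbb E\exp\Bigl(\frac{\ln n}{4n}\sum_{r=0}^R\omega_r\Bigr).\tag{13}$$

*Removing the conditioning.* If $R=-1$, we are done. Otherwise $R+1\le n$, and convexity bounds the expectation in (13) by
$$n^{1/4}\max_s\mathbb E\exp\bigl(\tfrac14B^\circ(s)^2\ln n\bigr).$$
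The variable $B^\circ(s)$ is a sum of at most $n$ independent centered terms bounded by $\sigma$. Therefore $\mathbb Ee^{uB^\circ(s)}\le e^{u^2n\sigma^2/2}=e^{u^2/(2\ln n)}$ for every real $u$. With an independent standard normal variable $\mathcal N$,
$$\mathbb E\exp\bigl(\tfrac14B^\circ(s)^2\ln n\bigr)=\mathbb E\exp\bigl(\mathcal NB^\circ(s)\sqrt{(\ln n)/2}\bigr)\le\mathbb Ee^{\mathcal N^2/4}=\sqrt2.$$
Substitution in (13) completes the proof. □
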